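\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Continuous Control with Contexts, by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent facing a new linear quadratic regulator (LQR) can act without further training if it can decode the dynamics from a context. Du, Wang, Wang and Yang proposed an optimistic algorithm for learning such a decoder, with $\wt O(\sqrt K)$ regret in $K$ episodes and error $\epsilon$ on an unseen context after $\wt O(1/\epsilon^2)$ episodes. We give a short, self-contained analysis that uses one algebraic identity and two supermartingales, and saves a logarithmic factor. It also repairs the original theorem, whose statement reuses a stored decoder although its proof requires a new optimistic choice for the test context. For the policy that chooses anew, we prove the bound with the original parameters. For the stored decoder, we prove it with one further condition number in the constant, and we show that the statement is false without this dependence.
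\end{abstract}

\section{Introduction}

A controller that has moved many objects should need no practice to move one more, once it is told the mass. \citet{du} model this situation by a family of LQR problems whose dynamics are an unknown linear function of an observed context. They call this function the \emph{decoder}. Their main theorem says that an optimistic algorithm learns an $\epsilon$-optimal decoder in $\wt O(dp^2/\epsilon^2)$ episodes, where $d$ and $p$ are the dimensions of the state and of the context features.

Their proof follows the realized trajectories. It splits the regret into three sums and the test error into three more. It then bounds two families of value functions in order to apply Azuma's inequality to four of these sums. It also imports a self-normalized tail bound and a potential lemma for delayed updates. This leads to the following question.
\begin{center}
\textbf{How much of this machinery does the guarantee need?}
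\end{center}

We show that most of it can be dropped. Besides the usual confidence set, whose validity we prove in a few lines, there are two steps. First, we complete the square \emph{in expectation}. This bounds the loss of an episode by its expected uncertainty and produces no martingale terms. Second, the reciprocal of the determinant of the design matrix shrinks, in conditional expectation, at a rate given by that same uncertainty. Markov's inequality then bounds the total. Conditioning after the context is drawn gives the regret bound, and conditioning before it is drawn gives the bound for unseen contexts. The two decompositions, Azuma's inequality, the delayed potential lemma and the online-to-batch conversion all disappear.

The identity also closes a gap. The algorithm returns a decoder that was optimistic for a \emph{training} context, and the original argument does not cover its use on a different one. The square in our identity shows that all decoders in the confidence set prescribe nearly the same actions. This proves the guarantee for the stored decoder, with a condition number $\kappa$ in the constant. Some such correction is necessary (Remark~\ref{rem:compare}).

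\paragraph{Organization}
Section~\ref{sec:rel} credits earlier work and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:alg} states the algorithm and the results, and Section~\ref{sec:con} concludes. The whole proof is in Appendix~\ref{sec:proof}. Appendix~\ref{sec:example}, which the proof does not use, shows that $\kappa$ cannot be removed.

\section{Related Work}\label{sec:rel}

Optimism in adaptive LQ control began as cost-biased estimation; see \citet{campi}. The $\wt O(\sqrt T)$ regret analysis of \citet{as} is the template that \citet{du} follow. The most economical related analysis we know is that of \citet{kakade}, for episodic systems that are linear in known features. They also work with expected costs, through a simulation lemma proved with a stopping time and a chi-squared comparison of Gaussians. Their result allows nonlinear features and unbounded costs. However, it assumes Gaussian noise, bounds only the expected regret, and does not address a stored model on a new task.

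Our tools are known. Lemma~\ref{lem:conf} is the method of mixtures \citep{pena,aps}, included for completeness. Lemma~\ref{lem:pot} merges the determinant potential (\citealp{dani}; for episodes, \citealp[Lemma~B.6]{kakade}) with the standard exponential supermartingale for sums of conditional means, used for example by \citet{foster}. Completing the square is classical \citep{astrom}, and our model-error term is the expectation of one in \citet{as} and \citet{du}. Comparing gains through a lower bound on the state covariance is familiar from \citet{fazel}.

What we add is the short route through these tools, and the use of the identity for \emph{every} decoder in the confidence set. We have not seen the latter step elsewhere. Unlike the certainty-equivalence bounds of \citet{mania}, it does not need the parameters to be estimated accurately.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations.}
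Let $[K]=\{1,\dots,K\}$ and $\|v\|_P^2=v^\top Pv$. An unmarked norm is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Sums over $h$ run from $1$ to $H-1$, where $H\ge2$ is the horizon.

\paragraph{Finite Horizon Linear Quadratic Regulator.}
States lie in $\cX\subset\RR^d$ and actions in $\cU\subset\RR^{d'}$. From a fixed state $x_1$, the system moves by $x_{h+1}=Ax_h+Bu_h+w_{h+1}$. Each noise vector is independent of the past and of the contexts, with mean zero and covariance $I$. The cost of an episode is $\sum_h(\|x_h\|_{Q_h}^2+\|u_h\|_{R_h}^2)+\|x_H\|_{Q_H}^2$, where $Q_h\succeq0$ and $R_h\succ0$ are known. Starting from $P_H=Q_H$, the Riccati recursion is
\[
S_h=R_h+B^\top P_{h+1}B,\qquad K_h=-S_h^{-1}B^\top P_{h+1}A,\qquad P_h=Q_h+A^\top P_{h+1}A-K_h^\top S_hK_h .
\]
Expanding both sides shows that, for all $x$ and $u$,
\begin{equation}\label{eq:square}
\|x\|_{Q_h}^2+\|u\|_{R_h}^2+\|Ax+Bu\|_{P_{h+1}}^2=\|x\|_{P_h}^2+\|u-K_hx\|_{S_h}^2 .
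\end{equation}
In particular $P_h\succeq0$ and $S_h\succeq R_h$. The optimal policy is $u_h=K_hx_h$, and its expected cost is $J^*=\|x_1\|_{P_1}^2+\sum_h\tr P_{h+1}$.

\paragraph{Learning to Control LQR with Contexts.}
Each episode has a context $\xi=(C,D)\in\RR^{p\times d}\times\RR^{p'\times d'}$, drawn independently from a distribution $\mu$. Put $n=p+p'$. A decoder $\Theta\in\RR^{d\times n}$ assigns to $\xi$ the system $[A,B]=\Theta\diag(C,D)$. Thus
\[
Ax+Bu=\Theta z,\qquad\text{where } z=\begin{bmatrix}Cx\\ Du\end{bmatrix}.
\]
We write $P_h(\Theta)$, $S_h(\Theta)$ and $K_h(\Theta)$ for the matrices of this system, leaving $\xi$ implicit. Its optimal policy is $\pi_{\Theta,\xi}$ and its optimal cost is $J^*_\xi(\Theta)$.

The true decoder $\Theta_*$ is unknown. The symbol $\EE^\pi$ always refers to one episode of $\pi$ in the \emph{true} system, and $J_\xi(\pi)$ is the expected cost of that episode. The suboptimality of $\pi$ is
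\[
\Delta_\xi(\pi)=J_\xi(\pi)-J_\xi^*(\Theta_*).
\]
The regret is the sum of the suboptimalities of the policies played in episodes $1,\dots,K$.

\section{Main Algorithm}\label{sec:alg}

We recall the algorithm of \citet{du} and then state its guarantees.

\paragraph{Algorithm}
In episode $k=1,\dots,K$ the agent does the following.
\begin{enumerate}
\item It computes the design matrix and the ridge estimate
\[
V^{(k)}=I+\sum_{j<k}\sum_h z_h^{(j)}z_h^{(j)\top},\qquad
\Theta^{(k)}=\Big(\sum_{j<k}\sum_h x_{h+1}^{(j)}z_h^{(j)\top}\Big)\big(V^{(k)}\big)^{-1},
\]
and forms the confidence set $\cC^{(k)}$ defined in \eqref{eq:conf} below.
\item It observes $\xi^{(k)}$ and chooses $\wt\Theta^{(k)}\in\arg\min_{\Theta\in\cC^{(k)}}J^*_{\xi^{(k)}}(\Theta)$.
\item It plays $\pi_{\wt\Theta^{(k)},\xi^{(k)}}$ for one episode.
\end{enumerate}
Ties are broken by any measurable rule, and $\wt\Theta^{(k)}=0$ if $\cC^{(k)}$ is empty. Let $\pi^{(k)}_\xi$ be the policy that episode $k$ would play if its context were $\xi$. The map $\xi\mapsto\pi_\xi^{(k)}$ depends only on the earlier episodes.

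After training, the agent draws $k$ uniformly from $[K]$. On a new context $\xi$ it can use the \emph{stored decoder} and play $\pi_{\wt\Theta^{(k)},\xi}$. It can also \emph{choose anew} from $\cC^{(k)}$ and play $\pi^{(k)}_\xi$. Neither option needs data from the new environment.

\subsection{Algorithm Analysis}

We work under the assumptions of the original analysis.

\begin{asmp}\label{asmp}
There are $c_q,c_\Theta,c_w,c_x>0$ such that the following hold for all $\xi\in\supp\mu$ and all $h$.
\begin{itemize}
\item $\|P_h(\Theta_*)\|\le c_q$ and $\|\Theta_*\|_F\le c_\Theta$.
\item $\EE\exp(\gamma w_{h,i})\le\exp(\gamma^2c_w^2/2)$ for all $\gamma\in\RR$ and $i\in[d]$.
\item $\|z\|^2\le c_x^2$ and $\|x\|^2+\|u\|^2\le c_x^2$ for all $(x,u)\in\cX\times\cU$.
\item The optimal policy, and the policies the algorithm may play or return, are \emph{admissible}: in the true system their states lie in $\cX$ and their actions in $\cU$.
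\end{itemize}
\end{asmp}

\citet{du} list the last item only for the optimal policy. For the others it is implicit in their model, and their Lemmas~A.1 and~A.3 rely on it. Note that $c_x^2\ge\EE\|x_2\|^2\ge1$. The confidence set is
\begin{equation}\label{eq:conf}
\cC^{(k)}=\Big\{\Theta:\ \big\|(\Theta-\Theta^{(k)})(V^{(k)})^{1/2}\big\|_F^2\le\beta^{(k)},\ \ \|P_h(\Theta)\|\le c_q\ \text{ for all } h\in[H],\ \xi\in\supp\mu\Big\},
\end{equation}
where
\[
\beta^{(k)}=\big(c_\Theta+c_w\sqrt{d\Lambda_k}\big)^2,\qquad \Lambda_k=n\log(1+kHc_x^2/n)+2\log(2d/\delta).
\]

This description corrects two slips. The original pseudocode plays the ridge estimate, which would give $u=0$ forever, while the original analysis plays $\wt\Theta^{(k)}$, as we do. The original radius writes $p$ for the dimension $n$ of $z$, which is $2p$ in the pseudocode. We have also halved $\delta$ in the radius, so that the total failure probability is $\delta$.

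To state the theorem, let $\kappa\ge1$ satisfy $S_h(\Theta_*)\preceq\kappa R_h$ for all $h<H$ and $\xi\in\supp\mu$, and put
\[
c_0=8Hc_qc_x^2(c_\Theta+c_w),\qquad L=\log(2dKHc_x^2/\delta).
\]

\begin{thm}\label{thm:main}
Let Assumption~\ref{asmp} hold, and let $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training episodes, the following hold for independent $\xi\sim\mu$ and uniform $k\in[K]$.
\begin{enumerate}
\item[(a)] If $K\ge c_0^2\cdot dn^2L^2/\epsilon^2$, then $\EE_{\xi,k}\,\Delta_\xi\big(\pi_\xi^{(k)}\big)\le\epsilon$.
\item[(b)] If $K\ge(7\kappa c_x^2c_0)^2\cdot dn^2L^2/\epsilon^2$, then $\EE_{\xi,k}\,\Delta_\xi\big(\pi_{\wt\Theta^{(k)},\xi}\big)\le\epsilon$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:compare}\normalfont
Theorem~4.1 of \citet{du} asserts the conclusion of (b) for $K\ge c\,dp^2\log^3(dK/\delta)/\epsilon^2$, with $c$ polynomial in $H,c_q,c_x,c_\Theta,c_w$. It relates to our theorem as follows.
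\begin{itemize}
\item The martingale argument for the term $R_1$ in its proof needs the $k$-th map from contexts to policies to be fixed before $\xi^{(k)}$ is drawn. This holds for $\xi\mapsto\pi_\xi^{(k)}$, but $\wt\Theta^{(k)}$ depends on $\xi^{(k)}$. So the original argument is an argument for (a), which we prove with the same parameters and one logarithm fewer.
\item Suppose $\cU$ contains every action with $\|u\|_{R_h}\le1$, for each $h$. Then $\|DR_h^{-1/2}\|\le c_x$, so we may take $\kappa=1+c_qc_\Theta^2c_x^2$. In this case (b) gives the original statement with no new parameter.
\item In general, (b) is false with a constant that is polynomial in $H,c_q,c_x,c_\Theta,c_w$ alone, however ties are broken (Appendix~\ref{sec:example}).
\end{itemize}
\end{rem}

The theorem follows from the next proposition, which also contains the regret bound of \citet{du}.

\begin{prop}\label{prop:main}
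Let Assumption~\ref{asmp} hold and put $\Gamma=c_0\,d^{1/2}nL\sqrt K$. With probability at least $1-\delta$, the regret is at most $\Gamma$. Also, with probability at least $1-\delta$,
\begin{equation}\label{eq:sums}
\sum_{k=1}^K\EE_{\xi}\,\Delta_\xi\big(\pi_\xi^{(k)}\big)\le\Gamma
\qquad\text{and}\qquad
\sum_{k=1}^K\EE_{\xi}\,\Delta_\xi\big(\pi_{\wt\Theta^{(k)},\xi}\big)\le7\kappa c_x^2\,\Gamma .
\end{equation}
\end{prop}

\section{Conclusion}\label{sec:con}

For contextual LQR, the regret bound and the bound for unseen contexts come from one calculation, made with two filtrations. The calculation also explains why a stored decoder transfers: optimism and a quadratic cost force all plausible decoders to act alike. We have not tried to optimize the dependence on $\kappa$ or $c_x$.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori and Szepesv\'ari(2011)]{as}
Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. In \emph{COLT}, 2011.
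\bibitem[Abbasi-Yadkori et~al.(2011)]{aps}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem[\AA str\"om(1970)]{astrom}
K.~J. \AA str\"om. \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.
\bibitem[Campi and Kumar(1998)]{campi}
M.~C. Campi and P.~R. Kumar. Adaptive linear quadratic Gaussian control: the cost-biased approach revisited. \emph{SIAM J. Control Optim.}, 36(6):1890--1907, 1998.
\bibitem[Dani et~al.(2008)]{dani}
V.~Dani, T.~P. Hayes, and S.~M. Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.
\bibitem[de~la Pe\~na et~al.(2004)]{pena}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32:1902--1933, 2004.
\bibitem[Du et~al.(2019)]{du}
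S.~S. Du, R.~Wang, M.~Wang, and L.~F. Yang. Continuous control with contexts, provably. arXiv:1910.13614, 2019.
\bibitem[Fazel et~al.(2018)]{fazel}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.
\bibitem[Foster et~al.(2021)]{foster}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Kakade et~al.(2020)]{kakade}
S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. arXiv:2006.12466, 2020.
\bibitem[Mania et~al.(2019)]{mania}
H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Main Results}\label{sec:proof}

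\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide \eqref{eq:sums} by $K$. The hypotheses of (a) and (b) say that $\Gamma/K\le\epsilon$ and $7\kappa c_x^2\Gamma/K\le\epsilon$, respectively.
\end{proof}

\subsection{Useful Concentration Bounds}

The only outside result we need is Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches the level $a$ with probability at most $1/a$. The AM--GM inequality for eigenvalues gives
\begin{equation}\label{eq:det}
\log\det V^{(k)}\le\log\det V^{(k+1)}\le n\log(1+kHc_x^2/n).
\end{equation}

\begin{lem}\label{lem:conf}
With probability at least $1-\delta/2$, we have $\Theta_*\in\cC^{(k)}$ for all $k\in[K]$.
\end{lem}

\begin{proof}
Let $V=I+\sum z_hz_h^\top$ and $Y=\sum w_{h+1}z_h^\top$ be running sums over all transitions so far, and let $y_i^\top$ be row $i$ of $Y$. For each $\lambda\in\RR^n$, sub-Gaussianity makes $\exp\big(\lambda^\top y_i/c_w-\frac12\|\lambda\|_{V-I}^2\big)$ a supermartingale starting at $1$. The same is then true of its average over $\lambda\sim N(0,I)$, which equals
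\[
(\det V)^{-1/2}\exp\big(\|y_i\|^2_{V^{-1}}/(2c_w^2)\big).
\]
With probability at least $1-\delta/2$, none of these $d$ processes reaches $2d/\delta$. By \eqref{eq:det}, we then have $\|YV^{-1/2}\|_F^2\le c_w^2d\Lambda_k$ at the start of each episode $k$. At that time $(\Theta^{(k)}-\Theta_*)V^{1/2}=(Y-\Theta_*)V^{-1/2}$, which has Frobenius norm at most $c_w\sqrt{d\Lambda_k}+c_\Theta$. The constraint on $P_h(\Theta_*)$ holds by assumption.
\end{proof}

Given the episodes before $k$, define the expected uncertainty on context $\xi$ by
\[
\rho_k(\xi)=\frac1{Hc_x^2}\,\EE^{\pi_\xi^{(k)}}\sum_h\|z_h\|^2_{(V^{(k)})^{-1}} .
\]

\begin{lem}\label{lem:pot}
Each of the sums $\sum_{k=1}^K\rho_k(\xi^{(k)})$ and $\sum_{k=1}^K\EE_\xi\,\rho_k(\xi)$ is at most $\Lambda_K$ with probability at least $1-\delta/2$.
\end{lem}

\begin{proof}
Let $q_k=\sum_h\|z_h^{(k)}\|^2_{(V^{(k)})^{-1}}$, so that $1+q_k\le Hc_x^2$. Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$,
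\[
\frac{\det V^{(k)}}{\det V^{(k+1)}}\le\frac1{1+q_k}\le1-\frac{q_k}{Hc_x^2}.
\]
Let $\cF_k$ be the history before episode $k$, including $\xi^{(k)}$ for the first sum and excluding it for the second. In both cases the $k$-th summand is $m_k=\EE[q_k\mid\cF_k]/(Hc_x^2)$. The ratio above therefore has conditional mean at most $1-m_k\le e^{-m_k}$. Hence $e^{m_1+\dots+m_k}/\det V^{(k+1)}$ is a supermartingale starting at $1$. By Markov's inequality, its final value is at most $2/\delta$ with probability at least $1-\delta/2$. Now take logarithms and use \eqref{eq:det}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

It remains to bound suboptimality by uncertainty. Put $\bar J=Hc_qc_x^2$ and $r_k(\xi)=2\sqrt{\beta^{(K)}\rho_k(\xi)}$.

\begin{lem}\label{lem:episode}
Suppose $\Theta_*\in\cC^{(k)}$ and $\xi\in\supp\mu$, and write $\pi=\pi^{(k)}_\xi$ and $r=r_k(\xi)$. Then
\begin{enumerate}
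\item[(a)] $\Delta_\xi(\pi)\le2\bar Jr$;
\item[(b)] $\Delta_\xi(\pi_{\Theta,\xi})\le14\kappa c_x^2\bar Jr$ for every $\Theta\in\cC^{(k)}$ such that $\pi_{\Theta,\xi}$ is admissible.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a decoder $\Theta$ and sum its identity \eqref{eq:square} along a true trajectory. Since $\EE^\pi\|x_{h+1}\|_P^2=\EE^\pi\|\Theta_*z_h\|_P^2+\tr P$ for any fixed $P$, taking expectations gives
\begin{equation}\label{eq:identity}
J_\xi(\pi)-J_\xi^*(\Theta)=
\underbrace{\EE^\pi\sum_h\|u_h-K_h(\Theta)x_h\|^2_{S_h(\Theta)}}_{G(\Theta)}
+\underbrace{\EE^\pi\sum_h\Big(\|\Theta_*z_h\|^2_{P_{h+1}(\Theta)}-\|\Theta z_h\|^2_{P_{h+1}(\Theta)}\Big)}_{E(\Theta)} .
\end{equation}
The same identity holds for any admissible policy in place of $\pi$.

(a) Let $\Theta\in\cC^{(k)}$ and $v_h=(\Theta_*-\Theta)z_h$. Both decoders lie in $\cC^{(k)}$, so $\|v_h\|^2\le4\beta^{(K)}\|z_h\|^2_{(V^{(k)})^{-1}}$. Thus $\EE^\pi\sum_h\|v_h\|^2\le Hc_x^2r^2$, and $\EE^\pi\sum_h\|v_h\|\le Hc_xr$ by Cauchy--Schwarz. With $P=P_{h+1}(\Theta)$, the $h$-th term of $E(\Theta)$ is $2(\Theta_*z_h)^\top Pv_h-\|v_h\|_P^2$. Here $0\preceq P\preceq c_qI$, and $\|\Theta_*z_h\|\le c_x$ because $\Theta_*z_h$ is the conditional mean of $x_{h+1}$. Therefore
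\begin{equation}\label{eq:error}
-\bar J(2r+r^2)\le E(\Theta)\le2\bar Jr .
\end{equation}
Let $\wt\Theta$ be the minimizer that defines $\pi$. Then $G(\wt\Theta)=0$, so for every $\Theta\in\cC^{(k)}$,
\begin{equation}\label{eq:optimism}
G(\Theta)+E(\Theta)=J_\xi(\pi)-J^*_\xi(\Theta)\le J_\xi(\pi)-J_\xi^*(\wt\Theta)=E(\wt\Theta)\le2\bar Jr .
\end{equation}
The case $\Theta=\Theta_*$ is (a).

(b) Let $\pi'=\pi_{\Theta,\xi}$. By \eqref{eq:square}, each stage of $\pi'$ costs at most $\|x_h\|^2_{P_h(\Theta)}\le c_qc_x^2$. So $\Delta_\xi(\pi')\le\bar J$, and we may assume $r\le1$. Then \eqref{eq:error} and \eqref{eq:optimism} give $G(\Theta)\le5\bar Jr$. Also $G(\Theta_*)\le2\bar Jr$, since $E(\Theta_*)=0$.

For $h\ge2$, boundedness and the fresh noise in $x_h$ give $\EE^{\pi'}x_hx_h^\top\preceq c_x^2I\preceq c_x^2\,\EE^\pi x_hx_h^\top$. The outer inequality also holds for $h=1$, since $x_1$ is fixed and $c_x\ge1$. Put $N_h=K_h(\Theta)-K_h(\Theta_*)$ and apply \eqref{eq:identity} to $\pi'$ and $\Theta_*$:
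\[
\Delta_\xi(\pi')=\EE^{\pi'}\sum_h\|N_hx_h\|^2_{S_h(\Theta_*)}
\le\kappa c_x^2\,\EE^{\pi}\sum_h\|N_hx_h\|^2_{R_h}
\le2\kappa c_x^2\big(G(\Theta_*)+G(\Theta)\big)\le14\kappa c_x^2\bar Jr .
\]
The second inequality uses $N_hx_h=(u_h-K_h(\Theta_*)x_h)-(u_h-K_h(\Theta)x_h)$ and $R_h\preceq S_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
With probability at least $1-\delta$, the event of Lemma~\ref{lem:conf} and the second bound of Lemma~\ref{lem:pot} both hold. By Cauchy--Schwarz and $1\le\Lambda_K\le2nL$,
\[
2\bar J\sum_{k=1}^K\EE_\xi\,r_k(\xi)\le4\bar J\sqrt{K\beta^{(K)}\Lambda_K}\le4\bar J(c_\Theta+c_w)\Lambda_K\sqrt{dK}\le\Gamma .
\]
Lemma~\ref{lem:episode}, with $\Theta=\wt\Theta^{(k)}$ in part (b), now gives \eqref{eq:sums}. For the regret, use the first bound of Lemma~\ref{lem:pot} and replace $\EE_\xi\,r_k(\xi)$ by $r_k(\xi^{(k)})$.
\end{proof}

\section{A Choice of Parameters That Requires $\kappa$}\label{sec:example}

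For each large $K$ we construct an instance on which the stored decoder has error $\Omega(1/\log K)$ with probability at least $7/8-o(1)$, under every tie-breaking rule. The statement without $\kappa$ would bound this error by $(\log K)^{O(1)}/\sqrt K$ with probability at least $3/4$, so that statement is false.

\paragraph{The instance.}
Let $d=1$, $d'=p=p'=H=2$, $\delta=1/4$ and $\eta=K^{-2}$. Take $x_1=Q_1=Q_2=1$, $R_1=\diag(1,\eta^2)$, uniform $\pm1$ noise, and $\Theta_*=(1,1,1,1)$. There are three equally likely contexts, specified by their features $z$. For a decoder $\theta=(\theta_1,\dots,\theta_4)$, put $t=\theta_3+\theta_4/\eta$. Then $J^*=P_1+1$, and the Riccati recursion gives
\[
\begin{array}{c|c|c|c}
 & z^\top & P_1(\theta)-1 & \text{action of }\theta\\ \hline
\xi_a & (x,0,0,0) & \theta_1^2 & (0,0)\\
\xi_b & (x,0,u_1,0) & \theta_1^2/(1+\theta_3^2) & \big(-\theta_1\theta_3/(1+\theta_3^2),\,0\big)\\
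\xi_c & (\eta x,-\eta x,\eta u_2,u_2) & \eta^2(\theta_1-\theta_2)^2/(1+t^2) & \big(0,\,-(\theta_1-\theta_2)t/(1+t^2)\big)
\end{array}
\]
where $u_1,u_2$ now denote the two coordinates of the single action. Let $\cX=[-\log K,\log K]$, $\cU=\cX^2$, $c_x=2\log K$, $c_q=5$, $c_\Theta=2$ and $c_w=1$. Then $\beta^{(k)}=O(\log K)$. (The radius printed in \citet{du}, taken with $c_w=2$, is larger than ours and still $O(\log K)$, so the argument applies to it too.)

\paragraph{The assumptions hold.}
Let $F(\theta)=\|\theta\|^2+\sum_{j<k}(x_2^{(j)}-\theta z^{(j)})^2$ be the ridge loss. The ellipsoid in \eqref{eq:conf} is $\{F\le\min F+\beta^{(k)}\}$, and $\min F\le F(\Theta_*)\le K+4$. The second coordinate of every $z^{(j)}$ has size at most $\eta$. By Cauchy--Schwarz, at any point of the ellipsoid,
\begin{equation}\label{eq:theta2}
\partial F/\partial\theta_2=0\quad\text{implies}\quad|\theta_2|\le\eta\sqrt{KF(\theta)}=O(1/K).
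\end{equation}
This applies to the center. As $V^{(k)}\succeq I$, we get $|\theta_2|=O(\sqrt{\log K})$ on the whole ellipsoid. The constraint $P_1\le5$ for $\xi_a$ gives $|\theta_1|\le2$ on $\cC^{(k)}$. So every decoder in $\cC^{(k)}$ produces actions and states of size $O(\sqrt{\log K})$, and is admissible for large $K$. The other items of Assumption~\ref{asmp} are immediate.

\paragraph{The stored decoder fails.}
By Lemma~\ref{lem:conf} and the law of large numbers, with probability at least $7/8-o(1)$ we have $\Theta_*\in\cC^{(k)}$ for all $k$, and each context occurs at least $K/7$ times in each half of the run. Assume this event. On $\xi_c$ the true decoder has $P_1=1$, so every minimizer has $\theta_1=\theta_2$ and plays $0$. Hence the fourth feature is zero throughout training.

Consider an episode $k$ in the second half with context $\xi_b$. The earlier visits to $\xi_a$ force $|\theta_1-1|\le2\sqrt{7\beta^{(k)}/K}=o(1)$ on the ellipsoid. In particular the constraint on $P_1$ is inactive, and $\cC^{(k)}$ is the whole ellipsoid. Let $\theta=\wt\Theta^{(k)}$. Its coordinates $(\theta_2,\theta_4)$ minimize $F$ given $(\theta_1,\theta_3)$. Otherwise, changing them would give an interior point with the same objective, and we could then decrease $|\theta_1|$. Thus $\theta_4=0$, and $\theta_2=o(1)$ by \eqref{eq:theta2}.

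Comparison with $\Theta_*$ gives $\theta_1^2/(1+\theta_3^2)\le1/2$, so $|\theta_3|\ge1-o(1)$. Also $|\theta_3|\le1+2\sqrt{\beta^{(k)}}$. On the test context $\xi_c$, this decoder has $t=\theta_3$ and therefore plays $|u_2|=\Omega(1/\sqrt{\log K})$. The true system there has $A=0$ and $B=(0,1+\eta)$, so the suboptimality is at least $u_2^2$. Such an index $k$ is returned with probability at least $1/7$, and $\xi_c$ is drawn with probability $1/3$. Hence
\[
\EE_{\xi,k}\,\Delta_\xi\big(\pi_{\wt\Theta^{(k)},\xi}\big)=\Omega(1/\log K).
\]

\end{document}
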